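\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[square,comma,sort&compress,numbers]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand*{\tran}{^{\mathsf{T}}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bfparagraph}[1]{\medskip\noindent\textbf{#1}\textemdash}
\newcommand{\itparagraph}[1]{\medskip\noindent\textit{#1}\textemdash}

\title{Information optimal regression from the chain rule:\\
splitting, symmetry and optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\frenchspacing
\maketitle

\begin{abstract}
A model fitted to noisy data cannot store information about the signal without also storing some about the noise.
For linear regression, Ngampruetikorn and Schwab gave the exact trade-off between the two.
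Their result rests on the solution of the Gaussian information bottleneck, whose proofs use the entropy power inequality or a comparable analytic tool.
Here we prove it from the chain rule, the data processing inequality and one Gaussian determinant.
We write the training data as a sum of exchangeable pieces and observe that no learning algorithm can tell the pieces apart.
When the correlation between the pieces is suitably chosen, this symmetry gives the sharp bound.
The argument covers all algorithms and all design matrices, and it treats every eigenmode at once.
We also recover the information content and the limiting efficiency of randomized ridge regression.
\end{abstract}

\section{Information bottleneck}

To call a learning algorithm efficient, we need to know the best that any algorithm can do. The information bottleneck (IB)~\cite{tishby} poses this question for a channel $Q_{T|Y}$ that turns training data $Y$, generated by an unknown parameter $W$, into a fitted model $T$. It weighs the \emph{relevant information} $I(T;W)$ against the \emph{residual information} $I(T;Y\,|\,W)$ through the cost
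\begin{equation}\label{eq:ib}
\LL_\gamma(T)=I(T;Y\mid W)-(\gamma-1)I(T;W)=I(T;Y)-\gamma I(T;W),
\qquad\gamma>1.
\end{equation}
The two forms agree because $T\leftrightarrow Y\leftrightarrow W$ is a Markov chain.

The central result of Ngampruetikorn and Schwab~\cite[Eqs~(6--9)]{ns} is the information content of the algorithms that minimize this cost in linear regression. They obtain it by specializing the Gaussian IB solution of Chechik, Globerson, Tishby and Weiss~\cite{chechik}. That solution has two parts. The entropy power inequality shows that Gaussian channels suffice~\cite{globerson}, and a matrix optimization then finds the best Gaussian channel (see Ref~\cite{goldfeld} for a review).

The difficulty lies in excluding non-Gaussian algorithms. The most direct route we know whitens the variables and applies the entropy power inequality~\cite{dikshtein}, for which Rioul has given a short proof by transport maps and a nonlinear change of variables~\cite{rioul}. Other routes differentiate information along a Gaussian perturbation and bound the resulting estimation error or Fisher information~\cite{bustin,aguerri}. Recent work~\cite{stiles} invokes a general Gaussian extremality theorem~\cite{liu}, of the kind proved by the doubling method of Geng and Nair~\cite{geng}.

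Here we give a proof that needs none of these tools and solves no optimization problem (Sec~\ref{sec:proof}). Its symmetry step is the argument behind Han's inequality~\cite{han}. The closest earlier use of that step known to us is by Kamath and Nair~\cite{kamath}, who showed that $I(T;S_k)\le\frac{k}{m}I(T;S_m)$ when $S_k$ and $S_m$ are partial sums of iid variables, $k\le m$, and $T$ is generated from $S_m$ (see also Ref~\cite{lau}). For Gaussian variables their bound is the tangent to the IB frontier at the origin. Our contribution is to give the summands a common Gaussian component, whose variance moves the point of tangency to any place on the frontier. Tuning an auxiliary Gaussian variable to obtain conditional independence at the optimum is an idea familiar from Ozarow's work on multiple descriptions~\cite{ozarow}. To our knowledge the resulting proof is new. The optimal channel and the formulas we prove are those of Refs~\cite{chechik,ns}.

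\subsection{Generative model}

\bfparagraph{Linear map}%
The setting is that of Ref~\cite{ns}. The design matrix $X\in\mathbb{R}^{P\times N}$ is fixed and may have any rank, and
\begin{equation}
W\sim\NN(0,\tfrac{\omega^2}{P}I_P),
\qquad
Y\mid W\sim\NN(X\tran W,\sigma^2I_N),
\qquad
\lambda^*\equiv\frac{P\sigma^2}{N\omega^2},
\end{equation}
with $\omega,\sigma>0$. We write $F^\Psi$ for the spectral distribution of $\Psi=XX\tran/N$. An algorithm is any channel from $Y$ to a standard Borel space. We assume nothing about densities or moments of $T$, since the chain rule and the data processing inequality for mutual information hold in this generality~\cite{pw}.

\bfparagraph{Normal coordinates}%
Let $v_1,\dots,v_N$ be orthonormal eigenvectors of $X\tran X/N$ with eigenvalues $\psi_i\ge0$, and define
\begin{equation}
\nu_i=\frac{\lambda^*}{\lambda^*+\psi_i}\in(0,1],
\qquad
Z_i=\frac{\sqrt{\nu_i}}{\sigma}\,v_i\cdot Y,
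\qquad
M_i=\frac{\sqrt{\nu_i}}{\sigma}\,v_i\cdot X\tran W.
\end{equation}
The pairs $(Z_i,M_i)$ are independent and centered Gaussian, with
\begin{equation}\label{eq:normal}
\Var Z_i=1
\quad\text{and}\quad
\Var M_i=\Cov(Z_i,M_i)=1-\nu_i.
\end{equation}
The vector $Z$ is an invertible function of $Y$, so we may regard it as the input of the algorithm. The vector $M$ is a function of $W$, and $Y$ depends on $W$ only through $M$. Every algorithm therefore satisfies
\begin{equation}\label{eq:reduce}
I(T;Y)=I(T;Z)
\quad\text{and}\quad
I(T;W)=I(T;M)\le I(Y;W)=-\tfrac12\sum\nolimits_i\ln\nu_i<\infty.
\end{equation}

\bfparagraph{Diagonal channels}%
Given gains $g_i\ge0$, consider the algorithm $T_i=\sqrt{g_i}\,Z_i+\xi_i$ with independent standard Gaussian noise $\xi_i$. The variance of $T_i$ is $1+g_i$. It drops to $1+g_i\nu_i$ given $W$ and to one given $Y$. Hence
\begin{equation}\label{eq:diagonal}
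I(T;W)=\frac12\sum_{i=1}^N\ln\frac{1+g_i}{1+g_i\nu_i}
\quad\text{and}\quad
I(T;Y\mid W)=\frac12\sum_{i=1}^N\ln(1+g_i\nu_i).
\end{equation}

\subsection{Information optimal algorithm}

\bfparagraph{Theorem}%
\emph{For every $X$ and every $\gamma>1$, the minimum of $\LL_\gamma$ over all algorithms is attained by the diagonal channel $\tilde T_\gamma$ with gains}
\begin{equation}\label{eq:gain}
a_i=\max\Big(0,\ \frac{\gamma-1}{\nu_i}-\gamma\Big).
\end{equation}
\emph{Every minimizer has relevant information $J_\gamma$ and residual information $R_\gamma$, where}
\begin{align}
\label{eq:J}
J_\gamma&=\frac12\sum_{i=1}^N\max\Big(0,\ \ln\frac{1-\gamma^{-1}}{\nu_i}\Big)
=\frac P2\int_{\psi>\psi_c}\!dF^\Psi(\psi)\,\ln\Big(1+\frac{\psi-\psi_c}{\psi_c+\lambda^*}\Big),
\\
\label{eq:R}
R_\gamma&=\frac12\sum_{i=1}^N\max\big(0,\ \ln(\gamma(1-\nu_i))\big)
=\frac P2\int_{\psi>\psi_c}\!dF^\Psi(\psi)\,\ln\frac{\psi}{\psi_c}-J_\gamma,
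\end{align}
\emph{and $\psi_c=\lambda^*/(\gamma-1)$.}

\medskip
That $\tilde T_\gamma$ has this information content is a matter of substitution. Checking the cases $a_i=0$ and $a_i>0$ gives
\begin{equation}\label{eq:identities}
1+a_i\nu_i=\max\big(1,\ \gamma(1-\nu_i)\big)
\quad\text{and}\quad
\frac{1+a_i}{1+a_i\nu_i}=1+\frac{a_i}{\gamma}=\max\Big(1,\ \frac{1-\gamma^{-1}}{\nu_i}\Big).
\end{equation}
Equation~\eqref{eq:diagonal} then yields the sums above (see Appendix~\ref{appx:spectral} for the integrals). The substance of the theorem is that \emph{every} algorithm obeys
\begin{equation}\label{eq:bound}
I(T;Y)-\gamma I(T;W)\ \ge\
\frac12\sum_{i=1}^N\Big[\ln(1+a_i)-\gamma\ln\Big(1+\frac{a_i}{\gamma}\Big)\Big]
=\LL_\gamma(\tilde T_\gamma).
\end{equation}
We prove this bound, and the claim about all minimizers, in Sec~\ref{sec:proof}.

\subsection{Information efficiency\label{sec:efficiency}}

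The theorem also solves the constrained problem. Let $X\ne0$. As $\gamma$ runs from one to infinity, $J_\gamma$ rises continuously from zero to $I(Y;W)$. Each relevance level $\mu\in(0,1)$ thus corresponds to some $\gamma$ with $J_\gamma=\mu I(Y;W)$. By Eq~\eqref{eq:bound}, any algorithm with $I(T;W)\ge J_\gamma$ has
\begin{equation}
I(T;Y\mid W)\ge R_\gamma+(\gamma-1)\big(I(T;W)-J_\gamma\big)\ge R_\gamma.
\end{equation}
So $R_\gamma$ is the least residual information at level $\mu$, and the efficiency~\cite{ns} of an algorithm at that level is $\eta_\mu=R_\gamma/I(T;Y\,|\,W)\le1$. Since $R_\gamma\to\infty$, reaching $\mu=1$ takes infinite residual information.

\section{Exchangeable splitting of training data\label{sec:proof}}

Fix an algorithm. We may assume that $I(T;Y)$ is finite, since otherwise Eq~\eqref{eq:bound} is trivial. Both sides of that bound are continuous in $\gamma$, so it suffices to take $\gamma=m/k$ with integers $m>k\ge1$. We split the data into $m$ pieces in such a way that the signal can be simulated from $k$ of them.

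\bfparagraph{Splitting}%
Take independent vectors $V\sim\NN(0,\diag(a_i)/m)$ and $G_1,\dots,G_m\sim\NN(0,I_N)$, and let
\begin{equation}
U_j=V+G_j,
\qquad
U_{\le\ell}=(U_1,\dots,U_\ell),
\qquad
S_\ell=U_1+\dots+U_\ell.
\end{equation}
Different coordinates are independent. In coordinate $i$, the sum $S_\ell$ has variance $\ell(1+\ell a_i/m)$, and $S_k$ and $S_m$ have covariance $k(1+a_i)$. Their correlation $r_i>0$ therefore satisfies
\begin{equation}\label{eq:corr}
r_i^2=\frac{1+a_i}{\gamma+a_i}=1-\frac{\gamma-1}{\gamma+a_i}\ \ge\ 1-\nu_i,
\end{equation}
where the last step is Eq~\eqref{eq:gain}. Let a hat denote rescaling of each coordinate to unit variance, and set
\begin{equation}
Z=\hat S_m
\quad\text{and}\quad
M_i=\frac{1-\nu_i}{r_i}\,\hat S_{k,i}+\zeta_i.
\end{equation}
Here the $\zeta_i$ are fresh independent centered Gaussians of variance $(1-\nu_i)-(1-\nu_i)^2/r_i^2$, which is nonnegative by Eq~\eqref{eq:corr}. This pair $(Z,M)$ obeys Eq~\eqref{eq:normal}. Running the algorithm on $Z$ with independent randomness thus gives $(T,Z,M)$ its original law. Now $Z$ is a function of $U_{\le m}$ and is all that the algorithm sees, while $M$ is a function of $U_{\le k}$ and of noise independent of $(T,U_{\le m})$. Data processing and Eq~\eqref{eq:reduce} give
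\begin{equation}\label{eq:dpi}
I(T;Y)=I(T;U_{\le m})
\quad\text{and}\quad
I(T;W)\le I(T;U_{\le k}).
\end{equation}

\bfparagraph{Symmetry}%
The pieces are exchangeable and the algorithm sees only their sum, so permuting them preserves their joint law with $T$. Define $D_j=I(U_j;\,T,U_{\le j-1})$. Swapping $U_j$ with $U_{j+1}$, and then using data processing, we find
\begin{equation}
D_j=I(U_{j+1};\,T,U_{\le j-1})\le I(U_{j+1};\,T,U_{\le j})=D_{j+1}.
\end{equation}
The average of all $m$ terms is therefore at least the average of the first $k$. That is,
\begin{equation}\label{eq:han}
D_1+\dots+D_m\ \ge\ \gamma\,(D_1+\dots+D_k).
\end{equation}

\bfparagraph{Chain rule}%
We have $D_j=I(U_j;T\,|\,U_{\le j-1})+I(U_j;U_{\le j-1})$. Over $j\le\ell$, the first terms sum to $I(T;U_{\le\ell})$. The second terms do not involve the algorithm and sum to $\ell h(U_1)-h(U_{\le\ell})$, where $h$ denotes differential entropy. In coordinate $i$, the Gaussian vector $U_{\le\ell}$ has covariance $I_\ell+(a_i/m)\mathbf{1}\mathbf{1}\tran$, with determinant $1+\ell a_i/m$. Hence
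\begin{equation}\label{eq:chain}
D_1+\dots+D_\ell
=I(T;U_{\le\ell})
-\frac12\sum_{i=1}^N\ln\Big(1+\frac{\ell a_i}{m}\Big)
+\frac\ell2\sum_{i=1}^N\ln\Big(1+\frac{a_i}{m}\Big).
\end{equation}
Insert this into Eq~\eqref{eq:han} with $\ell=m$ and $\ell=k$. The last term cancels because $m=\gamma k$, and Eq~\eqref{eq:dpi} leaves
\begin{equation}
I(T;Y)-\frac12\sum_{i=1}^N\ln(1+a_i)
\ \ge\
\gamma\Big[I(T;W)-\frac12\sum_{i=1}^N\ln\Big(1+\frac{a_i}{\gamma}\Big)\Big].
\end{equation}
This is Eq~\eqref{eq:bound}, so $\tilde T_\gamma$ is optimal for every $\gamma>1$.

\bfparagraph{Other minimizers}%
Let $T$ minimize $\LL_\gamma$ for some real $\gamma>1$, and let $\gamma'>1$. Adding the inequalities $\LL_\gamma(T)\le\LL_\gamma(\tilde T_{\gamma'})$ and $\LL_{\gamma'}(\tilde T_{\gamma'})\le\LL_{\gamma'}(T)$ gives
\begin{equation}
(\gamma'-\gamma)\big(J_{\gamma'}-I(T;W)\big)\ge0.
\end{equation}
Since $J$ is continuous, letting $\gamma'$ approach $\gamma$ from each side shows that $I(T;W)=J_\gamma$. Equality of the costs then forces $I(T;Y\,|\,W)=R_\gamma$. This completes the proof of the theorem.\hfill$\square$

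\itparagraph{Why the bound is sharp}%
When $a_i>0$, the squared correlation of $V_i$ with $Z_i$ is $a_i/(1+a_i)$, the same as for the $i$th output of $\tilde T_\gamma$. The common component $V$ is thus the optimal model itself, up to scale and coordinates of pure noise. Given $V$ the pieces are independent, so all the $D_j$ coincide and Eq~\eqref{eq:han} loses nothing. This observation is not needed in the proof, but it explains the choice of splitting.

\section{Information content of Gibbs regression}

Reference~\cite{ns} compares the optimal algorithm with the Gibbs posterior of ridge regression. For completeness we derive that comparison too. At regularization strength $\lambda>0$ and inverse temperature $\beta>0$, the algorithm is
\begin{equation}\label{eq:gibbs}
T\mid Y\sim\NN\Big(\tfrac1N(\Psi+\lambda I_P)^{-1}XY,\ \tfrac1{2\beta}(\Psi+\lambda I_P)^{-1}\Big).
\end{equation}
It is equivalent to a diagonal channel (see Appendix~\ref{appx:gibbs}) with gains
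\begin{equation}\label{eq:gibbs_gain}
g_i=\frac{b\,\psi_i}{\nu_i(\psi_i+\lambda)},
\qquad
b\equiv\frac{2\beta\sigma^2}{N}.
\end{equation}
Using $(1-\nu_i)/\nu_i=\psi_i/\lambda^*$ in Eq~\eqref{eq:diagonal}, we recover Eqs~(19--20) of Ref~\cite{ns},
\begin{align}
\label{eq:gibbs_J}
I(T;W)&=\frac P2\int dF^\Psi(\psi)\,\ln\Big(1+\frac{\psi^2/\lambda^*}{\psi+(\psi+\lambda)/b}\Big),
\\
\label{eq:gibbs_R}
I(T;Y\mid W)&=\frac P2\int dF^\Psi(\psi)\,\ln\Big(1+\frac{b\,\psi}{\psi+\lambda}\Big).
\end{align}

\subsection{Zero temperature limit}

Fix $\lambda$ and $X\ne0$. Let $\langle\cdot\rangle$ denote the average over the $d$ modes with $\psi_i>0$, and put $q_i=(\psi_i+\lambda)/(\psi_i+\lambda^*)$. As $\mu\to1$, the efficiency of Gibbs regression is~\cite[Eq~(28)]{ns}
\begin{equation}\label{eq:eta}
\eta_\mu=1-\frac{\ln\langle q\rangle-\langle\ln q\rangle}{|\ln(1-\mu)|}
+O\big(|\ln(1-\mu)|^{-2}\big).
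\end{equation}
To see this, rewrite Eq~\eqref{eq:diagonal} in terms of $z_i=(1-\nu_i)/(1+g_i\nu_i)$,
\begin{equation}\label{eq:z}
(1-\mu)I(Y;W)=-\frac d2\big\langle\ln(1-z)\big\rangle
\quad\text{and}\quad
I(T;Y\mid W)=\frac d2\Big\langle\ln\frac{1-\nu}{z}\Big\rangle.
\end{equation}
The limit $\mu\to1$ sends $\gamma$ and $b$ to infinity. For large $\gamma$ the optimal algorithm has $z_i=1/\gamma$, whereas Gibbs regression has $z_i=q_i/b+O(b^{-2})$. At equal $\mu$, the first relation in Eq~\eqref{eq:z} gives $1/\gamma=\langle q\rangle/b+O(b^{-2})$ and $\ln b=|\ln(1-\mu)|+O(1)$. By the second, the residual information of Gibbs regression is $\frac d2|\ln(1-\mu)|+O(1)$ and exceeds $R_\gamma$ by $\frac d2(\ln\langle q\rangle-\langle\ln q\rangle)+O(b^{-1})$. Dividing the excess by the total gives Eq~\eqref{eq:eta}. The leading correction vanishes at $\lambda=\lambda^*$.

\section{High dimensional limit}

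The information formulas above are exact at every $N$ and $P$. Now let $N,P\to\infty$ with $N/P$, $\omega$, $\sigma$, $\gamma$, $\lambda$ and $b$ fixed. Suppose that $F^\Psi$ converges weakly to a law $F$ and that $\tr\Psi/P$ stays bounded. Extend the integrands in Eqs~(\ref{eq:J}--\ref{eq:R}) by zero below $\psi_c$. These integrands and those in Eqs~(\ref{eq:gibbs_J}--\ref{eq:gibbs_R}) are continuous on $[0,\infty)$ and grow at most logarithmically, so the bound on the first moment makes them uniformly integrable. Each information divided by $P$ therefore converges to the corresponding expression with $F$ in place of $F^\Psi$. The double and multiple descent curves of Ref~\cite{ns} are numerical evaluations of these limits for Marchenko-Pastur laws~\cite{mp}, and we do not repeat them.

\section{Conclusion \& Outlook}

We have shown that the optimal trade-off between relevant and residual information in linear regression follows from a permutation symmetry. The proof uses the model only through Eqs~(\ref{eq:normal}--\ref{eq:diagonal}). Any jointly Gaussian pair $(Y,W)$ with nonsingular $\Sigma_{Y|W}$ takes this form once we center and whiten $Y$, diagonalize its conditional covariance and set $M=\mathbb{E}[Z\,|\,W]$. The $\nu_i$ are then the eigenvalues of $\Sigma_{Y|W}\Sigma_Y^{-1}$. The same argument thus gives the Gaussian IB frontier of Ref~\cite{chechik}, including the optimality of Gaussian channels.

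The symmetry step does not require Gaussian variables. It would be interesting to learn which other learning problems, such as those with count data, admit a splitting for which it is sharp.

\appendix

\section{Spectral form of the optimal frontier\label{appx:spectral}}

The definitions of $\nu_i$ and $\psi_c$ give $(\gamma-1)/\nu_i=(\psi_i+\lambda^*)/\psi_c$ and $\gamma=(\psi_c+\lambda^*)/\psi_c$. By Eq~\eqref{eq:gain}, $a_i=0$ when $\psi_i\le\psi_c$, and otherwise
\begin{equation}
1+a_i=\frac{\psi_i}{\psi_c}
\quad\text{and}\quad
1+\frac{a_i}{\gamma}=1+\frac{\psi_i-\psi_c}{\psi_c+\lambda^*}.
\end{equation}
Equation~\eqref{eq:identities} shows that $J_\gamma=\frac12\sum_i\ln(1+a_i/\gamma)$ and $J_\gamma+R_\gamma=\frac12\sum_i\ln(1+a_i)$. The matrices $X\tran X/N$ and $\Psi$ share their nonzero eigenvalues, with multiplicity, so $\sum_if(\psi_i)=P\int dF^\Psi(\psi)f(\psi)$ whenever $f(0)=0$. The integrals in Eqs~(\ref{eq:J}--\ref{eq:R}) follow.

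\section{Gibbs regression as a diagonal channel\label{appx:gibbs}}

The vectors $u_i=Xv_i/\sqrt{N\psi_i}$ with $\psi_i>0$ are orthonormal eigenvectors of $\Psi$ that span its range. Under Eq~\eqref{eq:gibbs}, the component of $T$ in the kernel of $\Psi$ is noise independent of everything else and can be dropped. Since $u_i\cdot XY=\sqrt{N\psi_i}\,v_i\cdot Y$, the remaining components are
\begin{equation}
u_i\cdot T=\frac{\sigma}{\psi_i+\lambda}\sqrt{\frac{\psi_i}{N\nu_i}}\;Z_i
+\frac{\xi_i}{\sqrt{2\beta(\psi_i+\lambda)}},
\end{equation}
with independent standard Gaussian $\xi_i$. Multiplying by $\sqrt{2\beta(\psi_i+\lambda)}$ changes no mutual information and gives $\sqrt{g_i}\,Z_i+\xi_i$ with the gains in Eq~\eqref{eq:gibbs_gain}. Modes with $\psi_i=0$ have $g_i=0$ and do not contribute to Eq~\eqref{eq:diagonal}.

\end{document}
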